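# How Far Step Size and Covariance Control Can Lower the Residual Location Error of the (μ/μ_I, λ)-ES on the Noisy Sphere Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the $N$-dimensional sphere with constant Gaussian noise of strength $\sigma_\epsilon$, steady-state theory predicts that the $(\mu/\mu_I,\lambda)$-ES stalls at the fitness $\sigma_\epsilon N/(4\mu c_{\mu/\mu_I,\lambda})$. We determine how far mutation control can improve this value for a fixed population. The offspring of a generation share a Gaussian mutation distribution, whose covariance matrix is chosen by an arbitrary rule and has condition number at most $\kappa$. The dimension is then replaced by $D=1+(N-1)/\kappa$. For $D\ge3$, the least number of generations in which the parent can descend from the resulting fitness level to a fraction $\rho$ of it is $\rho^{1-D/2}e^{-(1-\rho)D/2}$, up to factors polynomial in $N$ and uniformly in $\rho$. The lower bound holds even for rules that know the optimizer, while the matching rule does not know it. Consequently, step size control needs exponential time to beat the predicted error by a constant factor, whereas condition number 2 nearly halves the error in polynomial time. Among rules that may know the optimizer, one with a convergent parent exists if and only if $\kappa>N-1$.

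*Keywords:* evolution strategy, noisy optimization, residual location error, covariance adaptation, lower bound

## 1. Introduction

A strategy that selects on noisy function values eventually stops making progress unless it spends more evaluations per step. For Evolution Strategies (ESs) on the sphere model, the predicted fitness at this point is the *residual location error*

$$f_{\min}=\frac{\sigma_\epsilon N}{4\mu c_{\mu/\mu_I,\lambda}}. \tag{1}$$

Finck and Beyer [1, Eq. (77)] use (1) to compare ESs with Simultaneous Perturbation Stochastic Approximation (SPSA). They point out that the error of SPSA can be removed by reducing the gain, while the error of the ES persists. Their comparison explicitly leaves out the effects of step size adaptation. This raises the question of how much the best possible adaptation could gain.

Equation (1) stems from progress rate approximations and steady-state assumptions [2, 3]. The same approach predicts the same value on ellipsoids [4], which suggests that no *fixed* mutation covariance helps. These arguments do not cover a rule that reacts to the course of the run. Rigorous work has addressed other questions. Astete-Morales, Cauwet and Teytaud [5] bound the convergence exponent, in fixed dimension, of ESs with reevaluation whose mutations scale with the distance to the optimizer. Morinaga and Akimoto [6] analyze when averaging restores the correct ranking. We know of no earlier rigorous bound that recovers the constant in (1) for arbitrary step size rules.

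This work treats all rules whose covariance matrices have condition number at most $\kappa$. Step size control is the case $\kappa=1$. Define

$$D=1+\frac{N-1}{\kappa},\qquad f_\kappa=\frac{\sigma_\epsilon D}{4\mu c_{\mu/\mu_I,\lambda}},\qquad \Gamma(\rho)=\rho^{1-D/2}e^{-(1-\rho)D/2}\quad(0<\rho\le1). \tag{2}$$

For a fixed population and an initial fitness of at least $f_\kappa$, the following is proved.

- For $D\ge2$, every rule needs $\Gamma(\rho)$ generations to bring the parent to the fitness $\rho f_\kappa$, up to a factor polynomial in $D$ (Theorem 1).
- For $D\ge3$, a rule that does not know the optimizer attains this time, up to a factor $O(D^4)$ and a polynomial start-up cost. For $D\ge5$ and a known bound on the initial distance, ranks suffice, at a larger polynomial factor (Theorem 2).
- Convergence of the parent is impossible for $\kappa\le N-1$. For $\kappa>N-1$ it is achieved by a rule that knows the optimizer (Theorems 1 and 3).

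The number $D$ has a precedent. It is the effective dimension in the fundamental solutions of Pucci's extremal operators [7]. Likewise, Peres, Popov and Sousi [8] show that a walk controlled among finitely many zero-mean step laws is transient if the trace of each covariance exceeds twice its largest eigenvalue. They also obtain recurrence by stretching the steps radially. We borrow this stretching and the use of a singular potential function. The new difficulty is to control the effect of selection with the exact constant of (1), for steps of every size and uniformly in the dimension.

Section 2 defines the strategy. The lower bound is derived in Section 3 and the matching rules in Section 4. Section 5 compares the results with (1) and with SPSA, and Section 6 concludes. The longer calculations are given in the appendices.

## 2. The Basic ES with Controlled Mutations

The true fitness is $f(\mathbf x)=\|\mathbf x-\mathbf x_{\rm opt}\|^2$ on $\mathbb R^N$. Each evaluation adds independent noise $\sigma_\epsilon\mathcal N(0,1)$. The integers $1\le\mu<\lambda$ stay fixed during the run.

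**Algorithm 1** The $(\mu/\mu_I,\lambda)$-ES with a control rule

1. initialize $\mathbf x^{(0)}$
2. **for** $t=0,1,2,\dots$ **do**
3. &emsp; choose a positive definite matrix $\mathbf C^{(t)}$ with condition number at most $\kappa$
4. &emsp; $\mathbf y_i=\mathbf x^{(t)}+\boldsymbol\zeta_i$ with independent $\boldsymbol\zeta_i\sim\mathcal N(\mathbf 0,\mathbf C^{(t)})$, $i=1,\dots,\lambda$
5. &emsp; observe $f(\mathbf y_i)+\sigma_\epsilon\xi_i$ with independent $\xi_i\sim\mathcal N(0,1)$
6. &emsp; let $S$ be the index set of the $\mu$ smallest observations
7. &emsp; $\mathbf x^{(t+1)}=\frac1\mu\sum_{i\in S}\mathbf y_i$
8. **end for**

A *rule* is any measurable way of making the choice in line 3. It may use the entire past, additional randomness, and even $\mathbf x_{\rm opt}$. The size of $\mathbf C^{(t)}$ is unrestricted. The performance measures are

$$\tau_\rho=\min\{t: f(\mathbf x^{(t)})\le\rho f_\kappa\}$$

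and the least $T$ for which some rule achieves $\Pr(\tau_\rho\le T)\ge3/4$, denoted by $T^*(\rho)$.

Let $m=\mu c_{\mu/\mu_I,\lambda}$. This is the expected sum of the $\mu$ largest of $\lambda$ independent standard normal variables. It is concave in $\mu$ and equals the expected maximum at $\mu=1$ and $\mu=\lambda-1$. Hence $1/\sqrt\pi\le m\le\lambda$. We write

$$\beta=2m>1,\qquad \Lambda=\binom\lambda\mu,\qquad \ell=\ln\Lambda\le\lambda,\qquad p=\frac D2-1 .$$

After a translation and a scaling, all proofs may assume $\mathbf x_{\rm opt}=\mathbf 0$ and $\sigma_\epsilon=1$. Then $f_\kappa=D/(2\beta)$. Within one generation, $\mathbf x$ denotes the parent, $u=\|\mathbf x\|^2$ its fitness, and $u'$ the fitness of the next parent. One-step expectations are conditional on the past and on $\mathbf C$.

## 3. Analysis of the Dynamical Behavior

The quality gain describes only the mean of $u'$. A rule could exploit the fluctuations, for instance by reducing the step size after a lucky move. We therefore bound the Laplace transform of $u'$ and build a potential function from it.

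### 3.1. Deriving a One-Step Bound

For $s>0$ put

$$a=\frac{2\|\mathbf C\|}{\mu},\qquad z=\frac s{1+as},\qquad \theta=az=\frac{as}{1+as},\qquad K_0=12\lambda^3,\qquad b=\beta+\frac{K_0}D,$$

where $\|\mathbf C\|$ is the largest eigenvalue. Appendix A proves the following two estimates.

**Lemma 1.** *For every parent, every admissible $\mathbf C$ and every $s>0$,*

$$\mathrm E\big[e^{-su'}\big]\le\Lambda\,(1-\theta)^{D/2}e^{-zu}. \tag{3}$$

*If $K_0a\le1/4$, then also*

$$\mathrm E\big[e^{-su'}\big]\le(1-\theta)^{D/2}\exp\big(-z(1-ab)u+2K_0\theta aD\big). \tag{4}$$

Estimate (3) allows selection to pick the best subset with hindsight, and it suffices for large steps. Estimate (4) is needed for small steps. It shows that selection acts essentially as a contraction of $u$ by the factor $1-ab$.

### 3.2. A Potential Function for All Step Sizes

Let $D\ge2$, so that $p\ge0$. Define

$$B=b+D,\qquad k=8K_0(\ell+1)+1,\qquad s_0=\frac{bk}{p+k}\le b,$$

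and

$$h(u)=\int_{s_0}^\infty W(s)\,e^{-su}\,\frac{ds}s,\qquad W(s)=(s+b)^p\Big(1+\frac Bs\Big)^k. \tag{5}$$

The function $h$ is finite and decreasing on $(0,\infty)$, and $h(u)\to\infty$ as $u\to0$. Note that $1+B/s_0\le1+(1+D)D/2\le D^2$.

**Lemma 2.** *With $\bar a=\min\{1,ab\}$ and $M=3\Lambda e^{3k}D^{2k}b^p$,*

$$\mathrm E[h(u')]\le e^{-\bar a}h(u)+\bar aM. \tag{6}$$

*Proof.* We insert Lemma 1 into (5) and change the variable from $s$ to $z$. The new variable ranges over $[z_0,1/a)$ with $z_0=s_0/(1+as_0)$. From $1/s=(1-\theta)/z$ and $ds/s=dz/(z(1-\theta))$ one obtains

$$(1-\theta)^{D/2}W(s)\frac{ds}s=\widetilde W(z)\frac{dz}z,\qquad \widetilde W(z)=\big(z+b(1-\theta)\big)^p\Big(1+\frac{B(1-\theta)}z\Big)^k .$$

Put $z_1=s_0(1+2\bar a)$ and split the range into three parts, some of which may be empty.

*Part I: $z\le z_1$.* Here $\widetilde W(z)\le(b+3s_0)^p(1+B/s_0)^k\le b^pe^{3k}D^{2k}$. The ratio of the endpoints of this part is at most

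$$(1+2\bar a)\frac{\min\{s_0,1/a\}}{z_0}\le(1+2\bar a)\big(1+\min\{as_0,1\}\big)\le e^{3\bar a}.$$

By (3), the contribution of this part is at most $\bar aM$.

*Part II: $z>z_1$ and*

$$(p+k)\frac{\theta b}{z+b}<\ell+1. \tag{7}$$

Since $z/(z+b)\ge s_0/(2b)$, inequality (7) gives $ab<2(\ell+1)/k<1/(4K_0)$. Thus (4) applies. The variable $\tilde z=z(1-ab)$ satisfies $\tilde z\ge s_0(1+2ab)(1-ab)\ge s_0$. Moreover,

$$z+b(1-\theta)=\tilde z+b,\qquad z+B(1-\theta)=\tilde z+B-\theta D .$$

Therefore

$$\frac{\widetilde W(z)}{W(\tilde z)}=(1-ab)^k\Big(1-\frac{\theta D}{\tilde z+B}\Big)^k\le\exp\Big[-ka\Big(b+\frac{zD}{z+B}\Big)\Big]. \tag{8}$$

From (7), $D\le2(p+k)$, $b\ge1$ and $\theta<1$ it follows that

$$\theta D\le2(\ell+1)\min\{z+b,D\}\le4(\ell+1)\frac{(z+b)D}{z+B}\le4(\ell+1)\Big(b+\frac{zD}{z+B}\Big).$$

By the choice of $k$, the product of (8) and the factor $e^{2K_0\theta aD}$ in (4) is at most $e^{-ab}$. Part II thus contributes at most $e^{-\bar a}\int W(\tilde z)e^{-\tilde zu}\,d\tilde z/\tilde z$, taken over its image under $z\mapsto\tilde z$.

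*Part III: $z>z_1$ and (7) fails.* Since $B\ge b$,

$$\frac{\widetilde W(z)}{W(z)}=\Big(1-\frac{\theta b}{z+b}\Big)^p\Big(1-\frac{\theta B}{z+B}\Big)^k\le\exp\Big[-(p+k)\frac{\theta b}{z+b}\Big]\le\frac1{e\Lambda}.$$

By (3), the contribution is at most $e^{-\bar a}\int W(z)e^{-zu}\,dz/z$, taken over Part III.

The left-hand side of (7) increases with $z$, so Part II lies to the left of Part III. As $\tilde z\le z$, the image of Part II and Part III are disjoint subsets of $[s_0,\infty)$. Their contributions add up to at most $e^{-\bar a}h(u)$. ∎

### 3.3. Hitting Times and a Convergence Criterion

It remains to estimate $h$ at the start and at the target. For the start, use $(s+b)^p\le b^pe^{ps/b}$ and $f_\kappa-p/b\ge1/\beta$. This yields

$$h(f_\kappa)\le\frac{D^{2k}b^p\beta}{s_0}\le D^{2k+1}b^p,\qquad\text{where } b^p\le e^{K_0}\beta^p. \tag{9}$$

For the target $u=\rho f_\kappa$, restrict (5) to $[s_*,s_*+1/u]$ with $s_*=s_0+\beta(1/\rho-1)$. On this interval $W(s)\ge(\beta/\rho)^p$. Further, $s_*u=s_0u+(1-\rho)D/2$ and $s_0u\le kb/\beta\le k(1+K_0)$. Hence

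$$h(\rho f_\kappa)\ge\beta^p\,\Gamma(\rho)\,\frac{e^{-1-k(1+K_0)}}{1+D/2+k(1+K_0)}. \tag{10}$$

**Theorem 1.** *Let $D\ge2$, that is, $\kappa\le N-1$, and let $f(\mathbf x^{(0)})\ge f_\kappa$. There is a number $K$, depending only on $\lambda$ and bounded by a polynomial in $\lambda$, such that for every rule, every $0<\rho\le1$ and every $T\ge0$*

$$\boxed{\Pr(\tau_\rho\le T)\le\frac{D^K(T+1)}{\Gamma(\rho)}.} \tag{11}$$

*Moreover, $\Pr(\mathbf x^{(t)}\to\mathbf x_{\rm opt})=0$ for every rule.*

*Proof.* Write $u_t=f(\mathbf x^{(t)})$. By (6), $h(u_t)-tM$ is a supermartingale. Stopping it at $\min\{\tau_\rho,T\}$ gives

$$h(\rho f_\kappa)\Pr(\tau_\rho\le T)\le h(f_\kappa)+TM .$$

Inserting (9), (10) and the value of $M$ gives (11). All remaining constants are absorbed in $D^K$ because $D\ge2$.

Since $1-e^{-\bar a}\ge\bar a/2$, Lemma 2 gives $\mathrm E[h(u')]\le h(u)$ whenever $h(u)\ge2M$. Start the process $h(u_t)$ at any fixed time and stop it when it first falls below $2M$. The result is a nonnegative supermartingale and has a finite limit almost surely. If $u_t\to0$, one of these countably many processes is never stopped and tends to infinity. This event therefore has probability zero. ∎

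## 4. Rules Attaining the Bound

The estimates above indicate what a good rule should do. It should use small steps and point the longest axis of $\mathbf C$ at the optimizer. We first analyze such a rule given an estimate $\hat{\mathbf x}$ of the optimizer, and then show how to obtain the estimate.

Fix $\eta\in(0,1]$. Constants in $O(\cdot)$ depend only on $\lambda$ and $\eta$, and so do constants called "small". For a unit vector $\mathbf e$ let

$$\mathbf C=\sigma^2\Big(\mathbf e\mathbf e^{\rm T}+\frac1\kappa(\mathbf I-\mathbf e\mathbf e^{\rm T})\Big). \tag{12}$$

Then $\|\mathbf C\|=\sigma^2$ and $\operatorname{tr}\mathbf C=\sigma^2D$.

### 4.1. The One-Step Behavior

Put $r=u/f_\kappa$, $\alpha=\sigma/\sqrt u$ and $\Delta=(u'-u)/u$. Appendix B proves the following.

**Lemma 3.** *There are $c_0>0$ and $r_1\ge1$, depending only on $\lambda$, with the following property. Let $\mathbf C$ be as in (12), and suppose that*

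$$\alpha\le\omega,\qquad \mathbf x^{\rm T}\mathbf C\mathbf x\ge(1-\omega)\sigma^2u,\qquad \omega D^2\le c_0 .$$

*Then $\mathrm E|\Delta|^j=O(\alpha^j)$ for $1\le j\le6$. For $r>r_1$ one has $\mathrm E\Delta\le-3\alpha^2D$. For $r\le r_1$ one has*

$$\mathrm E\Delta=\frac{\alpha^2}\mu\big(D(1-r)+O(\omega D^2)\big),\qquad \mathrm E\Delta^2=\frac{\alpha^2}\mu\big(4+O(\omega D)\big).$$

Let $K_1$ be an absolute constant. Let $\psi\in[0,D]$, with $\psi=1$ if $r\ge1$. In both ranges of $r$, the lemma implies

$$\mathrm E\Big[\Delta-\frac\psi2\Delta^2+K_1D^2|\Delta|^3\Big]\le\frac{\alpha^2}\mu\Big(D(1-r)_+-2\psi+K_2\omega D^2\Big), \tag{13}$$

where $K_2$ depends only on $\lambda$ and $K_1$.

### 4.2. Determining the Dynamics

Let $D\ge2+6\eta$ and $\delta=c_1/D^2$ with a small constant $c_1$. The rule uses (12) with

$$\mathbf e=\frac{\mathbf x-\hat{\mathbf x}}{\|\mathbf x-\hat{\mathbf x}\|},\qquad \sigma=\frac\delta2\min\Big\{1,\frac{\|\mathbf x-\hat{\mathbf x}\|^2}{f_\kappa}\Big\}^\eta\|\mathbf x-\hat{\mathbf x}\|. \tag{14}$$

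Assume for now that

$$\|\hat{\mathbf x}-\mathbf x_{\rm opt}\|\le\varepsilon_0:=\frac\delta4\rho^\eta\sqrt{\rho f_\kappa}. \tag{15}$$

Put $\omega=\delta\min\{1,r\}^\eta$. As long as $r>\rho$, (15) gives $\|\hat{\mathbf x}\|\le\omega\|\mathbf x\|/4$. It follows that $\omega/5\le\alpha\le\omega$, and that the sine of the angle between $\mathbf e$ and $\mathbf x$ is at most $\omega$. Thus Lemma 3 applies.

The potential function for this rule is defined by

$$\psi(r)=\frac D2(1-r)_++\min\{1,r\}^\eta,\qquad G(r)=\exp\Big(-\int_1^r\psi(y)\frac{dy}y\Big),\qquad V(r)=\int_{r_c}^{\max\{r,r_c\}}G(y)\,dy,$$

where $r_c=\rho(1-1/(4D))$. Direct integration shows that

$$rG(r)=1\quad(r\ge1),\qquad \Gamma(r)\le rG(r)\le e^{1/\eta}\,\Gamma(r)\quad(r\le1).$$

For $r>\rho$ and all $\Delta\ge-1$ we claim that, with an absolute constant $K_1$,

$$\frac{V(r(1+\Delta))-V(r)}{rG(r)}\le\Delta-\frac{\psi(r)}2\Delta^2+K_1D^2|\Delta|^3. \tag{16}$$

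The function $\psi$ is at most $D$ and is $D$-Lipschitz in $\ln r$. For $|\Delta|\le1/(4D)$, the derivative of the left-hand side with respect to $\Delta$ is therefore $1-\psi(r)\Delta+O(D^2\Delta^2)$, with an absolute constant. This gives (16) in that range. For $|\Delta|>1/(4D)$, the left-hand side is at most $\max\{\Delta,0\}$, while $|\Delta|+\psi\Delta^2/2\le18D^2|\Delta|^3$. This proves the claim.

Choose $c_1\le\min\{1,c_0,1/K_2\}$. Combining (13) and (16) gives, for $r>\rho$,

$$\mathrm E[V(r(1+\Delta))]-V(r)\le-\frac{\delta^2}{25\mu}\,rG(r)\min\{1,r\}^{3\eta}. \tag{17}$$

To evaluate this bound, write for $0\le\gamma\le p$

$$\Gamma(r)=r^{-\gamma}e^{-(1+\gamma)(1-r)}\Big(\frac{e^{r-1}}r\Big)^{p-\gamma}. \tag{18}$$

The last factor is at least 1 and nonincreasing on $(0,1]$. Taking $\gamma=3\eta$ has two consequences. First, $r^{3\eta}\Gamma(r)\ge e^{-4}$, so the drift (17) is at most $-e^{-4}\delta^2/(25\mu)$. Second,

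$$V(1)\le e^{1/\eta}\int_{r_c}^1\Gamma(r)\frac{dr}r=O(\Gamma(r_c))=O(\Gamma(\rho)).$$

Since $V\ge0$, optional stopping shows that from the level $r$ the expected time to reach the target is

$$O\big(D^4(\Gamma(\rho)+\ln_+r)\big). \tag{19}$$

### 4.3. Removing the Knowledge of the Optimizer

The estimate $\hat{\mathbf x}$ can be computed from the offspring of Algorithm 1 itself. Run $n=2N+1$ generations with $\mathbf C=\sigma_0^2\mathbf I$ and $\sigma_0=2/\varepsilon_0$. In each generation, subtract the observation of $\mathbf y_2$ from that of $\mathbf y_1$, and then subtract $\|\mathbf y_1\|^2-\|\mathbf y_2\|^2$. The result is

$$-2(\mathbf y_1-\mathbf y_2)^{\rm T}\mathbf x_{\rm opt}+\xi_1-\xi_2 .$$

Whatever the parent does, the vectors $\mathbf y_1-\mathbf y_2=\boldsymbol\zeta_1-\boldsymbol\zeta_2$ are independent $\mathcal N(\mathbf 0,2\sigma_0^2\mathbf I)$ and independent of the noise. A standard Wishart matrix with $n$ degrees of freedom has expected inverse $\mathbf I/(n-N-1)$. The least squares estimate therefore has mean squared error $1/(4\sigma_0^2)=\varepsilon_0^2/16$, and (15) fails with probability at most $1/16$.

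Moreover, $\mathrm E\|\mathbf x^{(n)}\|\le\|\mathbf x^{(0)}\|+n\lambda\sigma_0\sqrt N$. Put $r_0=f(\mathbf x^{(0)})/f_\kappa\ge1$. With probability at least $15/16$, the rule (14) then starts at a level with $\ln_+r=O(\ln(Nr_0/\rho))$. By (18), $\ln(1/\rho)=O(\Gamma(\rho))$. Applying Markov's inequality to (19) proves part (a) below. Part (b) is proved in Appendix C.

**Theorem 2.** *Let $0<\rho\le1$ and $r_0=f(\mathbf x^{(0)})/f_\kappa\ge1$. The following rules know $\sigma_\epsilon$ and $\rho$, but not $\mathbf x_{\rm opt}$. Each achieves $\Pr(\tau_\rho\le T)\ge3/4$.*

*(a) If $D\ge2+6\eta$, there is a rule using the observed values with*

$$\boxed{T=2N+1+O\big(D^4(\Gamma(\rho)+\ln(Nr_0))\big).}$$

*(b) If $D\ge4+6\eta$ and a number $R\ge\sqrt N$ with $f(\mathbf x^{(0)})\le R^2\sigma_\epsilon$ is known, there is a rule using only the offspring and their ranks with $T=O(R^4N^{12}\,\Gamma(\rho))$.*

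Finally, consider $D<2$. Use (12) with $\mathbf e=\mathbf x/\|\mathbf x\|$ and $\sigma=\omega\|\mathbf x\|$. Choose the constant $\omega$ such that $\omega D^2\le c_0$ and $K_2\omega D^2\le(2-D)/2$. One has

$$\ln(1+\Delta)\le\Delta-\Delta^2/2+|\Delta|^3/3 .$$

By (13) with $\psi=1$, the right-hand side has conditional mean at most $-\omega^2(2-D)/(2\mu)$. By Lemma 3, its conditional variance is bounded. The strong law for martingales gives the converse to the last statement of Theorem 1.

**Theorem 3.** *If $\kappa>N-1$ and $\mathbf x^{(0)}\ne\mathbf x_{\rm opt}$, a rule that knows $\mathbf x_{\rm opt}$ achieves $\limsup_{t\to\infty}t^{-1}\ln f(\mathbf x^{(t)})<0$ almost surely.*

## 5. Comparison with the Steady-State Prediction and with SPSA

Let $\mu$ and $\lambda$ be fixed, $D\ge3$ and $1\le r_0\le e^N$. Theorems 1 and 2(a) combine to

$$\ln\big(1+T^*(\rho)\big)=\frac D2(\rho-1-\ln\rho)+\ln\rho+O(\ln N), \tag{20}$$

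uniformly in $\kappa$ and $\rho$.

### 5.1. Isotropic Mutations

For $\kappa=1$ one has $f_\kappa=f_{\min}$. This level can be reached in polynomial time. By (11) and (18), however, every step size rule stays above

$$\Big(1-O\big(\sqrt{(\ln N)/N}\big)\Big)f_{\min}$$

for any fixed polynomial number of generations, with probability tending to one. Since $K$ is polynomial in $\lambda$, the same holds for the population size $\lambda=4+\lfloor3\ln N\rfloor$ used in [1], with a higher power of $\ln N$. Leaving out step size adaptation in [1] thus costs asymptotically nothing within the class of Algorithm 1.

The error can still be undercut, at the price given by (20). For example, reaching $f_{\min}/2$ takes $e^{(0.0965\ldots+o(1))N}$ generations under the best rule.

### 5.2. Anisotropic Mutations

For $\kappa>1$, the attainable level is

$$\frac{f_\kappa}{f_{\min}}=\frac1\kappa+\frac{1-1/\kappa}N .$$

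For fixed $\kappa$ and $N\to\infty$, covariance control therefore lowers the error by the factor $\kappa+o(1)$ in polynomial time, and by no more.

In particular, take $\kappa=2$ and a known polynomial bound on the initial distance. A rank-based rule reaches $(1/2+o(1))f_{\min}$ in polynomial time, whereas every isotropic rule started at or above $f_{\min}$ needs exponential time. Under constant noise, a covariance proportional to the inverse Hessian is thus exponentially worse than a suitably oriented one, even on the sphere.

### 5.3. Comparison with SPSA in Fixed Dimension

For fixed $N$, $\kappa$ and starting point with $D>2$, the optimal time to reach the fitness $\varepsilon\to0$ is

$$\Theta\big(\varepsilon^{-(D-2)/2}\big). \tag{21}$$

For SPSA with one gradient sample, gain $a^{(t)}$ and constant perturbation size $c^{(0)}$, Eq. (23) of [1] reads

$$\mathrm E[u']=\Big(1-4a^{(t)}+4N\big(a^{(t)}\big)^2\Big)u+\frac{N\sigma_\epsilon^2\big(a^{(t)}\big)^2}{2\big(c^{(0)}\big)^2}.$$

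With $a^{(t)}=1/(2t+4N)$ the first bracket is at most $1-3a^{(t)}$, so the expected fitness is $O(1/t)$. SPSA therefore needs $O(1/\varepsilon)$ iterations. For $N\ge4$, (21) shows that the ES can reach the target in $O(1/\varepsilon)$ generations if and only if $D\le4$, that is, $\kappa\ge(N-1)/3$. For $D\le2$ it suffices to use a smaller condition number than the one allowed.

## 6. Summary and Conclusion

For the $(\mu/\mu_I,\lambda)$-ES on the sphere with constant Gaussian noise, the benefit of mutation control is governed by the single number $D=1+(N-1)/\kappa$. It replaces $N$ in the residual location error. For $D\ge3$ it gives the cost of undercutting that error, up to polynomial factors. It also decides whether any rule can make the parent converge.

The results concern the parent. They do not restrict a separately reported estimate of the optimizer. The rules of Section 4 use the form of the sphere and serve to show that the lower bound is tight. The polynomial factors were not optimized, and the best rank-based time for $D\le4$ remains open. Weighted recombination, mirrored sampling, individual mutation strengths as in self-adaptation, and populations that change during the run are not covered.

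## Appendix A. Deriving the One-Step Bound

We use Gaussian concentration [9, Theorem 5.5]. It states that an $L$-Lipschitz function $Y$ of a standard normal vector satisfies $\mathrm Ee^{dY}\le\exp(d\,\mathrm EY+d^2L^2/2)$ for real $d$. Below, $S$ ranges over all $\mu$-element subsets of $\{1,\dots,\lambda\}$.

**A bound on selection.** Fix reals $F_1,\dots,F_\lambda$ and $d\ge0$. Let $P_S(d)$ be the probability that $S$ is selected from the values $F_i+\xi_i$ after those with $i\in S$ have been lowered by $d$. A shift of the Gaussian density gives

$$P_S(d)=\mathrm E\Big[\mathbf 1\{S\text{ is selected without lowering}\}\exp\Big(-d\sum_{i\in S}\xi_i-\frac{\mu d^2}2\Big)\Big].$$

Up to ties, these events partition the probability space. The variable $\max_S\big(-\sum_{i\in S}\xi_i\big)$ has mean $m$ and is $\sqrt\mu$-Lipschitz. Hence

$$\sum_SP_S(d)\le e^{md}. \tag{A.1}$$

**Tilting the centroid.** Let $\mathbf v_S=\frac1\mu\sum_{i\in S}\boldsymbol\zeta_i$. This vector has distribution $\mathcal N(\mathbf 0,\mathbf C/\mu)$. It is independent of the differences $\boldsymbol\zeta_i-\mathbf v_S$ for $i\in S$, of the other mutations, and of the noise. Put

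$$\mathbf A=(\mathbf I+2s\mathbf C/\mu)^{-1},\qquad \mathbf H=\mathbf I-\mathbf A^{1/2}.$$

These matrices commute, and $0\preceq\mathbf H\preceq\mathbf I-\mathbf A\preceq\theta\mathbf I$. Let $a=a_1\ge\dots\ge a_N\ge a/\kappa$ be the eigenvalues of $2\mathbf C/\mu$, and put $\theta_j=a_js/(1+a_js)$. Completing the square yields

$$Z:=\mathrm Ee^{-s\|\mathbf x+\mathbf v_S\|^2}=(\det\mathbf A)^{1/2}e^{-s\mathbf x^{\rm T}\mathbf A\mathbf x}\le e^{-zu}\prod_j(1+a_js)^{-1/2}. \tag{A.2}$$

Under the normalized weight $e^{-s\|\mathbf x+\mathbf v_S\|^2}/Z$, the centroid $\mathbf x+\mathbf v_S$ has distribution $\mathcal N(\mathbf A\mathbf x,\mathbf A\mathbf C/\mu)$. This is the distribution of $\mathbf x+\mathbf v_S-\mathbf w_S$, where $\mathbf w_S=(\mathbf I-\mathbf A)\mathbf x+\mathbf H\mathbf v_S$. Consequently $\mathrm Ee^{-su'}=ZQ$, where

$$Q=\sum_S\Pr\big(S\text{ is selected when }\mathbf y_i\text{ is replaced by }\mathbf y_i-\mathbf w_S\text{ for all }i\in S\big)\le\Lambda. \tag{A.3}$$

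**The effect of the replacement.** The fitness of offspring $i\in S$ is lowered by

$$u-\|\mathbf A\mathbf x\|^2+2\boldsymbol\zeta_i^{\rm T}(\mathbf I-\mathbf A)\mathbf x+2\mathbf v_S^{\rm T}\mathbf H\mathbf A\mathbf x+2\boldsymbol\zeta_i^{\rm T}\mathbf H\mathbf v_S-\|\mathbf H\mathbf v_S\|^2 .$$

By the Cauchy–Schwarz inequality for $\mathbf H$, this is at most $2\theta u+X$, where

$$X=2\sum_{j=1}^\lambda\Big(|\boldsymbol\zeta_j^{\rm T}(\mathbf I-\mathbf A)\mathbf x|+|\boldsymbol\zeta_j^{\rm T}\mathbf H\mathbf A\mathbf x|+\boldsymbol\zeta_j^{\rm T}\mathbf H\boldsymbol\zeta_j\Big)$$

depends on neither $i$ nor $S$. Lowering the values in $S$ further can only increase the probability that $S$ is selected. Applying (A.1) conditionally on the mutations therefore gives $Q\le e^{\beta\theta u}\,\mathrm Ee^{mX}$.

Both linear forms in $X$ have standard deviation at most $\nu=\theta\sqrt{u\|\mathbf C\|}$. The quadratic form has mean $\chi=\operatorname{tr}(\mathbf H\mathbf C)\le\|\mathbf C\|\sum_j\theta_j$.

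Suppose first that $24m(\nu+\chi)\le1$. For a standard normal $\xi$ and $0\le y\le1$ one has $\mathrm Ee^{y|\xi|}\le e^{3y/2}$. Also $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$. Independence over $j$ and Hölder's inequality with three equal exponents give

$$\ln\mathrm Ee^{mX}\le\frac\lambda3(9m\nu+9m\nu+12m\chi).$$

If instead $24m(\nu+\chi)>1$, then $\ln Q\le\ell\le24\lambda m(\nu+\chi)$. In both cases

$$\ln Q\le\beta\theta u+24\lambda^2(\nu+\chi).$$

Using $\nu\le\frac\theta2(u/D+\mu aD/2)$ and $\|\mathbf C\|=\mu a/2$, we obtain

$$\ln Q\le b\theta u+K_0\theta aD+K_0a\sum_j\theta_j. \tag{A.4}$$

**Reduction to dimension $D$.** For $0\le\gamma\le1/4$, the function

$$\Psi_\gamma(y)=-\frac12\ln(1+y)+\frac{\gamma y}{1+y}$$

is decreasing and convex on $[0,\infty)$, and $\Psi_\gamma(0)=0$. Therefore

$$\sum_j\Psi_\gamma(a_js)\le\Psi_\gamma(as)+(N-1)\Psi_\gamma(as/\kappa)\le D\,\Psi_\gamma(as)=\frac D2\ln(1-\theta)+\gamma\theta D .$$

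With $\gamma=0$, (A.2) and (A.3) give (3). With $\gamma=K_0a$, (A.2) and (A.4) give (4). ∎

## Appendix B. Deriving the Moments of Δ

Let $\mathbf v$ be the mean of the selected mutations. Put

$$L_i=\mathbf x^{\rm T}\boldsymbol\zeta_i,\qquad q=\mathbf x^{\rm T}\mathbf C\mathbf x,\qquad Y=\sum_i\|\boldsymbol\zeta_i\|^2 .$$

Then $u\Delta=2\mathbf x^{\rm T}\mathbf v+\|\mathbf v\|^2$, with $|\mathbf x^{\rm T}\mathbf v|\le\sum_i|L_i|$ and $\|\mathbf v\|^2\le Y$. The $L_i$ are $\mathcal N(0,q)$ with $\sqrt q\le\alpha u$. The $L^6$ norm of $Y$ is $O(\sigma^2D)=O(\alpha^2uD)$. Since $\alpha D\le c_0$, it follows that $\mathrm E|\Delta|^j=O(\alpha^j)$ for $j\le6$.

**Quadratic terms.** The observations are $u+2L_i+\|\boldsymbol\zeta_i\|^2+\xi_i$. The total variation distance between two shifted standard Gaussians is at most the length of the shift. Given the mutations, each subset is therefore selected with probability $1/\Lambda+O(\sum_i|L_i|+Y)$. The Cauchy–Schwarz inequality gives

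$$\mathrm E\|\mathbf v\|^2=\frac{\sigma^2D}\mu\big(1+O(\sqrt q+\sigma^2D)\big),\qquad \mathrm E(\mathbf x^{\rm T}\mathbf v)^2=\frac q\mu\big(1+O(\sqrt q+\sigma^2D)\big). \tag{B.1}$$

**Linear term.** Let $S^\circ$ be the set selected according to $U_i=2L_i+\xi_i$. These variables are independent $\mathcal N(0,1+4q)$, and $\mathrm E[L_i\mid U_i]=2qU_i/(1+4q)$. Hence

$$\mathrm E[\mathbf x^{\rm T}\mathbf v_{S^\circ}]=-\frac{2mq}{\mu\sqrt{1+4q}}. \tag{B.2}$$

The selected set can differ from $S^\circ$ only if $|U_i-U_j|\le Y$ for some $i\ne j$. Given the mutations, this has probability $O(Y)$.

Unconditionally, the same event has probability $O(y/\sqrt q+\sigma^2D/y)$ for every $y>0$, by a density bound for $U_i-U_j$ and Markov's inequality for $Y$. Since $\sigma^2D/\sqrt q=O(\alpha D)$, the best choice of $y$ gives $O(\sqrt{\alpha D})$. Using the Cauchy–Schwarz inequality in both cases,

$$\big|\mathrm E[\mathbf x^{\rm T}\mathbf v]-\mathrm E[\mathbf x^{\rm T}\mathbf v_{S^\circ}]\big|=O\Big(\sqrt q\,\min\big\{\sigma^2D,(\alpha D)^{1/4}\big\}\Big). \tag{B.3}$$

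**Large $r$.** Use the first bound in (B.3) if $q\le1$ and the second if $q>1$. For small $c_0$, the error is at most half the size of (B.2). With some $c>0$ depending only on $\lambda$, this gives

$$\mathrm E\Delta\le-c\min\{\alpha^2u,\alpha\}+O(\alpha^2D).$$

Recall that $u=rD/(4m)$ and $\alpha D\le c_0$. Choosing $r_1$ large and $c_0$ small yields $\mathrm E\Delta\le-3\alpha^2D$ for $r>r_1$.

**Bounded $r$.** For $r\le r_1$ one has $u=O(D)$, so $\sqrt q+\sigma^2D=O(\omega D)$. Further, $q=\alpha^2u^2(1+O(\omega))$ and $4mu=Dr$. Equations (B.1)–(B.3) give

$$\frac{2\,\mathrm E[\mathbf x^{\rm T}\mathbf v]}u=\frac{\alpha^2}\mu\big(-Dr+O(\omega D^2)\big),\qquad \frac{\mathrm E\|\mathbf v\|^2}u=\frac{\alpha^2}\mu\big(D+O(\omega D^2)\big),$$

and

$$\mathrm E\Delta^2=\frac{4\,\mathrm E(\mathbf x^{\rm T}\mathbf v)^2}{u^2}+O(\alpha^3D)=\frac{\alpha^2}\mu\big(4+O(\omega D)\big).$$

This proves Lemma 3. ∎

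## Appendix C. Estimating the Optimizer from Ranks

To prove Theorem 2(b), we replace the start-up phase of Section 4.3. Use $\mathbf C=\sigma^2\mathbf I$ with $\sigma=c/(RN^2)$. Call a generation *active* if $\|\mathbf x-\mathbf x^{(0)}\|\le LR$, and *passive* otherwise. Here $L$ is a large constant and $c$ is a small constant chosen after $L$. Both depend only on $\lambda$. The phase ends after $n$ active generations.

**Duration.** In a passive generation, $\|\mathbf x\|\ge(L-1)R$ with $R^2\ge N$. Lemma 3 with $\kappa=1$ and $\omega=c/N^2$ then gives $\mathrm E[u'-u]\le-3\sigma^2N$. In an active generation, $\mathrm E[u'-u]=O(\sigma R+\sigma^2N)\le1$. By optional stopping and Fatou's lemma, the expected number of passive generations is at most $(R^2+n)/(3\sigma^2N)$, and the expected final fitness is at most $R^2+n$.

**Estimate.** Let $\Pi$ be the projection onto the ball of radius $R$ around $\mathbf x^{(0)}$, which contains $\mathbf x_{\rm opt}$. In the $j$th active generation, put $\mathbf g=\mathbf y_1-\mathbf y_2$. Let $\iota=1$ if $\mathbf y_1$ is ranked before $\mathbf y_2$, and $\iota=0$ otherwise. With the standard normal distribution function $\Phi$, define

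$$P(\mathbf w)=\Phi\Big(\frac{\|\mathbf y_2-\mathbf w\|^2-\|\mathbf y_1-\mathbf w\|^2}{\sqrt2}\Big),\qquad \hat{\mathbf x}_{j+1}=\Pi\Big(\hat{\mathbf x}_j+\frac3{j\sigma^2}\big(\iota-P(\hat{\mathbf x}_j)\big)\mathbf g\Big),$$

starting from $\hat{\mathbf x}_1=\mathbf x^{(0)}$. Given the offspring, $\iota$ has mean $P(\mathbf x_{\rm opt})$.

Put $\mathbf d=\mathbf x_{\rm opt}-\hat{\mathbf x}_j$. The arguments of $\Phi$ in $P(\mathbf x_{\rm opt})$ and $P(\hat{\mathbf x}_j)$ differ by $\sqrt2\,\mathbf g^{\rm T}\mathbf d$. Thus $(P(\mathbf x_{\rm opt})-P(\hat{\mathbf x}_j))\,\mathbf g^{\rm T}\mathbf d\ge0$ always holds.

Both arguments have absolute mean $O(\sigma R+\sigma^2N)=O(c)$. They therefore lie in $[-1,1]$ except with probability $O(c)$. By the Cauchy–Schwarz inequality, for small $c$ the exceptional event carries at most half of $\mathrm E(\mathbf g^{\rm T}\mathbf d)^2=2\sigma^2\|\mathbf d\|^2$. Since $\sqrt2\,\Phi'(1)>1/3$,

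$$\mathrm E\big[(\iota-P(\hat{\mathbf x}_j))\,\mathbf g^{\rm T}\mathbf d\big]\ge\frac{\sigma^2}3\|\mathbf d\|^2 .$$

The projection does not increase the error, and $\mathrm E\|\mathbf g\|^2=2\sigma^2N$. Hence $e_j=\mathrm E\|\hat{\mathbf x}_j-\mathbf x_{\rm opt}\|^2$ satisfies

$$e_{j+1}\le\Big(1-\frac2j\Big)e_j+\frac{18N}{\sigma^2j^2}.$$

Induction from $j=2$ gives $e_{n+1}\le18N/(\sigma^2n)$. With $n=\lceil288N/(\sigma^2\varepsilon_0^2)\rceil+1$, condition (15) fails for $\hat{\mathbf x}=\hat{\mathbf x}_{n+1}$ with probability at most $1/16$.

**Total cost.** One has $n=O(R^2N^9\rho^{-1-2\eta})$. Since $D\ge4+6\eta$, (18) applies with $\gamma=1+2\eta$ and gives $\rho^{-1-2\eta}\le e^4\Gamma(\rho)$. The expected duration of the phase is therefore $O(R^4N^{12}\Gamma(\rho))$.

Apply Markov's inequality to this duration, to the final fitness of the phase, and to the subsequent time (19), each with failure probability $1/16$. Together with the failure of (15), the total failure probability is at most $1/4$. The total time is $O(R^4N^{12}\Gamma(\rho))$. ∎
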